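\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Ss}{\mathbb S}
\newcommand{\OPS}{\mathrm{OPS}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\title{The Chi-Square Limit in Oriented Projective Shape MANOVA:\\ A Proof Without Remainder Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Once a frame is fixed, the oriented projective shape (OPS) of a spatial landmark configuration is a point of $(\Ss^3)^q$. Alamoudi, Paige and Patrangenaru proved that a covariance-weighted statistic for equality of $g$ extrinsic means on this space has the null limit $\chi^2_{3q(g-1)}$. We give a simpler proof. Because the diagonals of a rhombus are perpendicular, the error of a sample mean direction is exactly an explicit matrix times the error of the Euclidean sample mean. The statistic is therefore a quadratic form in Euclidean errors with convergent coefficients, and one application of Slutsky's theorem gives its limit. No delta method, extrinsic central limit theorem, or change of tangent frame is needed. The proof requires only that every group size tend to infinity, with no condition on the proportions. The same identity gives the limits of the inverse-free and bootstrap statistics.
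\end{abstract}

\section{Introduction}
Projective shape analysis describes a landmark configuration by a tuple of axes \cite{MaPa}, and oriented projective shape (OPS) analysis describes it by a tuple of directions \cite{ChPaPa}. Large-sample theory for extrinsic means on such spaces is given in \cite{BhPa}. Multisample comparisons at a pooled extrinsic mean appear in \cite{YaPaLe}, and pivotal multisample tests for directions and shapes in \cite{AmDrWo}. For three-dimensional OPS data, Alamoudi, Paige and Patrangenaru \cite{AlPaPa} introduced a covariance-weighted MANOVA statistic $T_n^{\OPS}$. Their main theorem \cite[Theorem~4.1]{AlPaPa} gives its chi-square limit when the population extrinsic means agree.

Our purpose is to simplify the proof of that theorem. The argument in \cite{AlPaPa}, the only earlier proof known to us, proceeds by successive approximations. A preliminary proposition derives an extrinsic central limit theorem by the delta method. The random tangent frame at the pooled mean is then exchanged for the population frame, at the cost of an $o_p(1)$ error in a minimized quadratic form. Finally, the estimated weights are replaced by their limits. The exchange of frames is valid there, although such steps need care: for averages of intrinsic logarithmic coordinates, moving the base point can alter the limit \cite{Pal}.

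We instead write the statistic exactly as
\[
 T_n^{\OPS}=\norm{z_n}^2-\norm{H_nz_n}^2,
\]
where $H_n$ has $3q$ orthonormal rows and $z_n$ is an explicit matrix times the scaled errors of the \emph{Euclidean} sample means. The random frame and the estimated weights remain in the coefficients. The probabilistic inputs are the strong law, the multivariate central limit theorem, and Slutsky's theorem in the following form: if $X_n\xrightarrow{d}X$ and $C_n$ tends in probability to a constant $C$, then $f(C_n,X_n)\xrightarrow{d}f(C,X)$ for continuous $f$.

The ingredients have classical origins. Weighted sums of squares with estimated weights were studied by James \cite{Ja} and Johansen \cite{Jo}, and the final count of Gaussian squares is a simple case of Cochran's theorem \cite{Co}. That count and the translation invariance of the statistic are also used in \cite{AlPaPa}. Our rhombus identity is a vector form of the inner-product case of the Dunkl--Williams inequality \cite{DuWi}, and we claim no novelty for it as geometry. Factoring an increment through a continuous slope is Carath\'eodory's approach to differentiation \cite{Ku} and is familiar from proofs of the delta method. What we use is that, on a sphere, the slope can be taken to be the matrix function already present in the definition of the statistic.

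\section{Spherical Coordinates and a Rhombus Identity}
\subsection{The Sample Space and Its Tangent Frame}
Configurations of $k\ge6$ landmarks are registered in \cite{AlPaPa} as points of $\mathcal M=(\Ss^3)^q\subset\R^{4q}$, with $q=k-5$. The theorem concerns distributions on $\mathcal M$, so the registration plays no further role. Put $p=3q$. For $x\in\R^4\setminus\{0\}$ and $v\in\Ss^3$, define
\begin{equation}\label{eq:PAB}
 P(x)=\frac{x}{\norm x},\qquad
 A(x)=\frac{I_4-P(x)P(x)^\top}{\norm x},\qquad
 B(v)=\begin{pmatrix}
 v_4&v_3&-v_2\\ -v_3&v_4&v_1\\ v_2&-v_1&v_4\\ -v_1&-v_2&-v_3
 \end{pmatrix}.
\end{equation}
The columns of $B(v)$ form the quaternion tangent frame of \cite{AlPaPa}, an orthonormal basis of $v^\perp$. On vectors $x=(x^1,\ldots,x^q)\in\R^{4q}$ these maps act block by block, so that $A(x)\in\R^{4q\times4q}$ and $B(v)\in\R^{4q\times p}$ are block diagonal. All three maps are continuous.

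\subsection{The Difference of Two Directions}
For nonzero $x,y\in\R^4$ with $P(x)\ne-P(y)$, let
\[
 x\diamond y=\frac{\norm x+\norm y}{2}\,P\bigl(P(x)+P(y)\bigr).
\]
This vector bisects the angle between $x$ and $y$ and has their average length. The operation is continuous on its open domain, and $y\diamond y=y$.

\begin{proposition}[Rhombus identity]\label{prop:rhombus}
Whenever $x\diamond y$ is defined,
\begin{equation}\label{eq:rhombus}
 P(x)-P(y)=A(x\diamond y)\,(x-y).
\end{equation}
\end{proposition}
\begin{proof}
With $e=P(x)$ and $f=P(y)$,
\[
 x-y=\frac{\norm x+\norm y}{2}\,(e-f)+\frac{\norm x-\norm y}{2}\,(e+f).
\]
The diagonals $e-f$ and $e+f$ are orthogonal because $\norm e=\norm f$. Hence $A(x\diamond y)$ annihilates $e+f$ and divides $e-f$ by $(\norm x+\norm y)/2$.
\end{proof}

With $\diamond$ applied block by block, \eqref{eq:rhombus} also holds in $\R^{4q}$.

\section{Extrinsic Means and Covariance Estimates}\label{sec:means}
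We recall the model of \cite{AlPaPa} in lighter notation. There are $g\ge2$ independent groups with nonrandom sizes $n_a$ and total size $n$. Group $a$ consists of i.i.d.\ elements $Y_{a,1},\ldots,Y_{a,n_a}$ of $\mathcal M$, and the $q$ blocks of one observation may be dependent. The Euclidean moments and their estimates are
\[
 \mu_a=E(Y_{a,1}),\quad \Sigma_a=\cov(Y_{a,1}),\quad
 \bar Y_a=\frac1{n_a}\sum_iY_{a,i},\quad
 S_a=\frac1{n_a}\sum_iY_{a,i}Y_{a,i}^\top-\bar Y_a\bar Y_a^\top.
\]
Throughout, the populations are \emph{nonfocal}: each resultant length $\norm{\mu_a^s}$ is positive. The population and sample extrinsic means are
\[
 \mu_{a,E}=P(\mu_a),\qquad m_a=P(\bar Y_a).
\]
With $L_a=B(\mu_{a,E})^\top A(\mu_a)$, the full $p\times p$ extrinsic covariance and its estimate at $v\in\mathcal M$ are
\begin{equation}\label{eq:cov}
 \Sigma_{a,E}=L_a\Sigma_aL_a^\top,\qquad
 G_a(v)=B(v)^\top A(\bar Y_a)\,S_a\,A(\bar Y_a)^\top B(v).
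\end{equation}
The $s$th diagonal block of $L_a$ is $B(\mu_{a,E}^s)^\top/\norm{\mu_a^s}$, so these are the matrices defined in \cite[(3.2) and (3.3)]{AlPaPa}.

\section{The Null Limit of the Covariance-Weighted Statistic}
Consider the hypothesis $H_0:\mu_{1,E}=\cdots=\mu_{g,E}=\mu_E$, with $\mu_E$ unspecified. The pooled reference and its frame are
\[
 \widehat\theta_n=\sum_a\frac{n_a}{n}m_a,\qquad v_n=P(\widehat\theta_n),\qquad D_n=B(v_n).
\]
The discrepancies and weights are
\[
 u_a=D_n^\top(m_a-v_n),\qquad G_a=G_a(v_n),\qquad W_a=n_aG_a^{-1},\qquad W=\sum_aW_a,
\]
and the statistic of \cite{AlPaPa} is
\begin{equation}\label{eq:T}
 T_n^{\OPS}=\sum_{a=1}^g(u_a-\widehat c_n)^\top W_a(u_a-\widehat c_n),
 \qquad \widehat c_n=W^{-1}\sum_aW_au_a.
\end{equation}
A quantity whose defining normalization or inverse does not exist may be assigned any value; the proof shows that this happens with probability tending to zero. Matrix square roots are the symmetric positive ones.

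\begin{theorem}[Chi-square null limit]\label{thm:main}
In the model of Section~\ref{sec:means}, suppose that $H_0$ holds, that each $\Sigma_{a,E}$ is positive definite, and that $\min_an_a\to\infty$. Then
\[
 T_n^{\OPS}\xrightarrow{d}\chi^2_{3q(g-1)},
\]
and rejection above the $(1-\alpha)$ quantile of this law has asymptotic level $\alpha$. In particular, this holds under the condition $n_a/n\to\lambda_a\in(0,1)$ of \cite[Theorem~4.1]{AlPaPa}.
\end{theorem}

\begin{proof}
Every subsequence has a further subsequence along which the proportions converge, so we may assume $n_a/n\to\lambda_a\in[0,1]$. The observations are bounded, and the strong law gives $\bar Y_a\to\mu_a$ and $S_a\to\Sigma_a$. By continuity, almost surely,
\begin{equation}\label{eq:lln}
 m_a,\ \widehat\theta_n,\ v_n\to\mu_E,\qquad
 \bar Y_a\diamond\mu_a\to\mu_a,\qquad G_a\to\Sigma_{a,E}.
\end{equation}
In particular, all expressions below are defined with probability tending to one.

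\emph{An exact formula.} Put $d_a=D_n^\top(m_a-\mu_E)$ and $\bar d=W^{-1}\sum_aW_ad_a$. Since $u_a-d_a$ does not depend on $a$, we have $u_a-\widehat c_n=d_a-\bar d$. Expanding the squares in \eqref{eq:T} gives
\begin{equation}\label{eq:exact}
 T_n^{\OPS}=\sum_ad_a^\top W_ad_a-\bar d^{\,\top}W\bar d
 =\norm{z_n}^2-\norm{H_nz_n}^2,
\end{equation}
where $z_n\in\R^{gp}$ stacks the vectors $z_{a,n}=W_a^{1/2}d_a$ and
\[
 H_n=W^{-1/2}\bigl(W_1^{1/2}\ \cdots\ W_g^{1/2}\bigr),\qquad H_nH_n^\top=I_p.
\]
By the rhombus identity,
\begin{equation}\label{eq:z}
 z_{a,n}=K_{a,n}\,\xi_{a,n},\qquad
 K_{a,n}=G_a^{-1/2}D_n^\top A(\bar Y_a\diamond\mu_a),\qquad
 \xi_{a,n}=\sqrt{n_a}\,(\bar Y_a-\mu_a).
\end{equation}

\emph{Its limit.} By \eqref{eq:lln}, $K_{a,n}\to K_a=\Sigma_{a,E}^{-1/2}L_a$, and $K_a\Sigma_aK_a^\top=I_p$ by \eqref{eq:cov}. Dividing all weights by $n$ does not change $H_n$, and the limits $\lambda_a\Sigma_{a,E}^{-1}$ of the $W_a/n$ have a positive definite sum. Hence $H_n$ tends to a constant matrix $H$ with $HH^\top=I_p$. By the central limit theorem and independence of the groups, the $\xi_{a,n}$ converge jointly in law to independent $\mathcal N(0,\Sigma_a)$ vectors. Slutsky's theorem, applied to \eqref{eq:exact} and \eqref{eq:z}, yields
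\[
 T_n^{\OPS}\xrightarrow{d}\norm Z^2-\norm{HZ}^2,\qquad Z\sim\mathcal N(0,I_{gp}).
\]
Complete the $p$ rows of $H$ to an orthonormal basis of $\R^{gp}$. The coordinates of $Z$ in this basis are independent standard normals, and the limit is the sum of the squares of the last $gp-p=3q(g-1)$ of them. This law has no atoms, which gives the assertion about the level.
\end{proof}

\begin{remark}[Other references and other spheres]
The proof uses only that $v_n\to\mu_E$ in probability, at any rate, and that $B$ is continuous at $\mu_E$. Proposition~\ref{prop:rhombus} holds in every dimension. The same proof therefore gives the limit $\chi^2_{p(g-1)}$ on any product of spheres of total dimension $p$, for any consistent reference and any orthonormal tangent frame continuous near $\mu_E$.
\end{remark}

\section{The Inverse-Free Statistic and the Bootstrap}
This section is not needed for Theorem~\ref{thm:main}. It shows that \eqref{eq:rhombus} also gives the limit laws in \cite[Theorem~5.1 and Proposition~5.2]{AlPaPa}. As in that paper, assume here that $n_a/n\to\lambda_a\in(0,1)$.

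\subsection{Possibly Singular Covariances}
Let $Q_n^{\OPS}=\sum_an_a\norm{m_a-\widehat\theta_n}^2$, and put
\[
 \Omega=\diag\bigl(A(\mu_a)\Sigma_aA(\mu_a)^\top\bigr)_{a=1}^g,\qquad
 w=(\sqrt{\lambda_a})_{a=1}^g,\qquad
 \mathcal L=(I_g-ww^\top)\otimes I_{4q}.
\]

\begin{theorem}[Weighted chi-square limit]\label{thm:direct}
Under $H_0$, $Q_n^{\OPS}\xrightarrow{d}\sum_h\omega_hZ_h^2$, with independent standard normal $Z_h$ and with $\omega_h$ the eigenvalues of $\Omega^{1/2}\mathcal L\Omega^{1/2}$. If $H_0$ fails, $Q_n^{\OPS}/n$ has a positive constant as its almost sure limit.
\end{theorem}
\begin{proof}
Under $H_0$, \eqref{eq:rhombus} gives $\epsilon_a:=\sqrt{n_a}(m_a-\mu_E)=A(\bar Y_a\diamond\mu_a)\xi_{a,n}$. Expanding the squares and applying Slutsky's theorem as before,
\begin{equation}\label{eq:Q}
 Q_n^{\OPS}=\sum_a\norm{\epsilon_a}^2-\Bigl\lVert\sum_a\sqrt{n_a/n}\,\epsilon_a\Bigr\rVert^2
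 \xrightarrow{d}Z^\top\Omega^{1/2}\mathcal L\Omega^{1/2}Z,
\end{equation}
where $Z\sim\mathcal N(0,I_{4qg})$. An orthonormal eigenbasis puts this in the stated form. With or without $H_0$, the strong law gives $Q_n^{\OPS}/n\to\sum_a\lambda_a\norm{\mu_{a,E}-\sum_b\lambda_b\mu_{b,E}}^2$, which vanishes only under $H_0$.
\end{proof}

\subsection{Resampling Within Groups}
Draw $n_a$ observations with replacement from group $a$, independently across groups. Let $\bar Y_a^*$ and $S_a^*$ be their mean and covariance, and put $e_a^*=P(\bar Y_a^*)-m_a$. Form $Q_n^*$ by substituting $e_a^*$ for $m_a$ in $Q_n^{\OPS}$ and in its center $\widehat\theta_n$. Form $T_n^*$ by substituting $D_n^\top e_a^*$ for $u_a$ throughout \eqref{eq:T}, either keeping each $G_a$ or recomputing it from $\bar Y_a^*$ and $S_a^*$.

We use the Euclidean bootstrap theorem of Bickel and Freedman \cite[Theorem~2.2]{BiFr} for i.i.d.\ vectors with finite second moments. It states that, along almost every sample sequence, the conditional law of $\xi_{a,n}^*=\sqrt{n_a}(\bar Y_a^*-\bar Y_a)$ tends weakly to $\mathcal N(0,\Sigma_a)$, and $S_a^*\to\Sigma_a$ in conditional probability.

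\begin{proposition}[Bootstrap limits]
Under $H_0$, the conditional law of $Q_n^*$ almost surely tends weakly to the null limit in Theorem~\ref{thm:direct}. If each $\Sigma_{a,E}$ is also positive definite, the conditional law of either version of $T_n^*$ almost surely tends weakly to $\chi^2_{3q(g-1)}$.
\end{proposition}
\begin{proof}
Fix a sample sequence along which the strong law and the cited theorem hold for every group. Then $\bar Y_a^*\to\mu_a$ in conditional probability, and \eqref{eq:rhombus} gives
\[
 \sqrt{n_a}\,e_a^*=A(\bar Y_a^*\diamond\bar Y_a)\,\xi_{a,n}^*.
\]
Take $d_a=D_n^\top e_a^*$ and $\epsilon_a=\sqrt{n_a}\,e_a^*$. The identities in \eqref{eq:exact}, \eqref{eq:z} and \eqref{eq:Q} then hold for the resampled statistics, with $\xi_{a,n}^*$ in place of $\xi_{a,n}$ and $\bar Y_a^*\diamond\bar Y_a$ in place of $\bar Y_a\diamond\mu_a$. The coefficient matrices have the same constant limits in conditional probability, and the conditionally independent $\xi_{a,n}^*$ have the same joint normal limit. Slutsky's theorem gives the same limit laws.
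\end{proof}

\section{Discussion}
The rhombus identity and the expansion of a weighted sum of squares are exact at finite sample sizes. Together they replace the extrinsic central limit theorem and the exchange of frames, so the proof of Theorem~\ref{thm:main} computes no derivative and estimates no remainder. Since it never divides by a limiting proportion, it also covers arbitrarily unbalanced groups.

The argument has two limits of scope. First, Proposition~\ref{prop:rhombus} is particular to spheres and their products, whereas the delta method also handles other embeddings, including the Veronese--Whitney embedding of unoriented shapes. Second, the conclusions are asymptotic with $g$, $q$ and the populations fixed, and they give no bound on the error of the chi-square or bootstrap approximation in small groups.

\begin{thebibliography}{99}
\bibitem{MaPa} K.~V. Mardia and V. Patrangenaru, ``Directions and projective shapes,'' \emph{The Annals of Statistics}, vol.~33, no.~4, pp.~1666--1699, 2005.

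\bibitem{ChPaPa} S. Choi, R.~L. Paige and V. Patrangenaru, ``Oriented projective shape analysis,'' \emph{BSG Proceedings}, vol.~29, pp.~1--11, 2022.

\bibitem{BhPa} R.~N. Bhattacharya and V. Patrangenaru, ``Large sample theory of intrinsic and extrinsic sample means on manifolds---II,'' \emph{The Annals of Statistics}, vol.~33, no.~3, pp.~1225--1259, 2005.

\bibitem{YaPaLe} K.~D. Yao, V. Patrangenaru and D. Lester, ``3D mean projective shape difference for face differentiation from multiple digital camera images,'' arXiv:1704.03106, 2017.

\bibitem{AmDrWo} G.~J.~A. Amaral, I.~L. Dryden and A.~T.~A. Wood, ``Pivotal bootstrap methods for $k$-sample problems in directional statistics and shape analysis,'' \emph{Journal of the American Statistical Association}, vol.~102, no.~478, pp.~695--707, 2007.

\bibitem{AlPaPa} M. Alamoudi, R.~L. Paige and V. Patrangenaru, ``Extrinsic MANOVA for oriented projective shapes: Covariance structure, nonparametric bootstrap inference, and facial data,'' arXiv:2610.24021, 2026.

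\bibitem{Pal} S. Pal, ``Moving-basepoint central limit theorems and corrected Wald tests on manifolds,'' arXiv:2611.39130, 2026.

\bibitem{Ja} G.~S. James, ``Tests of linear hypotheses in univariate and multivariate analysis when the ratios of the population variances are unknown,'' \emph{Biometrika}, vol.~41, pp.~19--43, 1954.

\bibitem{Jo} S. Johansen, ``The Welch--James approximation to the distribution of the residual sum of squares in a weighted linear regression,'' \emph{Biometrika}, vol.~67, pp.~85--92, 1980.

\bibitem{Co} W.~G. Cochran, ``The distribution of quadratic forms in a normal system, with applications to the analysis of covariance,'' \emph{Proceedings of the Cambridge Philosophical Society}, vol.~30, pp.~178--191, 1934.

\bibitem{DuWi} C.~F. Dunkl and K.~S. Williams, ``A simple norm inequality,'' \emph{The American Mathematical Monthly}, vol.~71, pp.~53--54, 1964.

\bibitem{Ku} S. Kuhn, ``The derivative \`a la Carath\'eodory,'' \emph{The American Mathematical Monthly}, vol.~98, pp.~40--44, 1991.

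\bibitem{BiFr} P.~J. Bickel and D.~A. Freedman, ``Some asymptotic theory for the bootstrap,'' \emph{The Annals of Statistics}, vol.~9, no.~6, pp.~1196--1217, 1981.
\end{thebibliography}
\end{document}
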